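# Instance-optimal Monte-Carlo bounds and uniform convergence without the factor two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest bound to the Supremum Deviation (SD) that a Monte-Carlo method can certify. The answer is exact to first order for every family and distribution of large effective dimension, and one method with $O(\ln m)$ trials attains it from $m$ samples. We also prove that Talagrand's chaining bound for sums of independent random vectors holds with leading constant one. This yields a sample-dependent bound to the SD, valid for all bounded families, in which the centralized Rademacher average has coefficient one rather than two. Whenever its lower-order terms are negligible, the new bound is asymptotically exact, while every Monte-Carlo method loses a factor two. For a large panel of independent experts, this loss persists with unlimited adaptive calls to an optimization oracle.

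## 1 Introduction

An *instance* is a countable family $\mathcal F$ of functions from a domain $\mathcal X$ to $[-1,1]$, together with a distribution $\mathcal D$ on $\mathcal X$. Let $\boldsymbol x=(x_1,\dots,x_m)$, $m\ge2$, be an i.i.d. sample from $\mathcal D$, and let $\hat{\mathbb E}_{\boldsymbol x}$ denote the empirical mean. We want to bound the *Supremum Deviation (SD)*

$$\mathsf{SD}\doteq\sup_{f\in\mathcal F}\big|\hat{\mathbb E}_{\boldsymbol x}[f]-\mathbb E_{\mathcal D}[f]\big| .$$

Put $\bar f\doteq f-\mathbb E_{\mathcal D}[f]$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The Rademacher averages under *distributional* and *empirical centralization* are

$$\mathsf R\doteq\mathbb E_{\boldsymbol x,\boldsymbol\sigma}\sup_{f}\Big|\frac1m\sum_i\sigma_i\bar f(x_i)\Big|,\qquad 
\hat{\mathsf R}\doteq\mathbb E_{\boldsymbol\sigma}\sup_{f}\Big|\frac1m\sum_i\sigma_i\big(f(x_i)-\hat{\mathbb E}_{\boldsymbol x}[f]\big)\Big| .$$

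Symmetrization [4, Lemma 11.4] gives

$$\tfrac12\mathsf R\le\mathbb E[\mathsf{SD}]\le2\mathsf R .\tag{1}$$

Let $\mathsf W\doteq\sup_f\mathbb E_{\mathcal D}[\bar f^2]$ be the *wimpy variance*, and let $\widehat{\mathsf W}$ be its value under the empirical distribution. Cousins and Riondato [7] turn (1) into a sample-dependent bound whose leading terms, at confidence $1-\delta$, are

$$2\hat{\mathsf R}+\sqrt{2\widehat{\mathsf W}\ln(3/\delta)/m} .\tag{2}$$

They estimate $\hat{\mathsf R}$ by Monte-Carlo trials, each of which maximizes a weighted sum over $\mathcal F$. No knowledge of the size or structure of $\mathcal F$ is needed.

The dependence of (2) on the variance is optimal, but the factor two remains. At rate $m^{-1/2}$, it quadruples the sample size. Recent bounds for general resampling weights keep this factor unless the data are symmetric [13], and Kashlak [11] trades it for an additive measure of asymmetry. The factor is necessary in the worst case. On a *given* instance, could other weights, or a better use of the trials, give a smaller bound? If not, what further information would?

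**Contributions.** We answer both questions.

- We identify the best Monte-Carlo bound on each instance, including its constant, and give a method that attains it (Thm. 1). Replicating the instance extends the lower bound to unlimited adaptive oracle calls (Thm. 2).
- We show that the expected supremum of a sum of independent centered vectors equals that of its Gaussian counterpart, up to an error controlled by Talagrand's functional $\gamma_1$ (Thm. 3).
- We deduce versions of (1) and (2) with constant one and a remainder that is estimated from the sample (Thms. 4 and 5).

Together, these results show that Monte-Carlo access costs exactly a factor two whenever the lower-order terms are negligible (Coro. 1). All proofs are in Appendix A. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$. Measurability is assumed throughout.

## 2 Optimal Monte-Carlo bounds

For $w\in\mathbb R^m$, let

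$$\mathsf N_{\boldsymbol x}(w)\doteq\sup_{f\in\mathcal F}\Big|\sum_iw_if(x_i)\Big| .$$

We say that $w$ has *spread* $L\ge1$ if $\|w\|_\infty\le L\|w\|_1/m$.

**Definition 1.** A *black-box method* is a randomized algorithm that receives $m$, $\delta\in(0,1)$, and $\widehat{\mathsf W}$, and returns a number $B\ge0$. It may adaptively submit vectors $w$. For each one it receives $\mathsf N_{\boldsymbol x}(w)$ and the values on $\boldsymbol x$ of any maximizing functions. It is *valid* if $\Pr(\mathsf{SD}\le B)\ge1-\delta$ on every instance.

It is a *Monte-Carlo method of size $n$ and spread $L$* if it only submits vectors from a list, drawn independently of the data, of at most $n$ vectors of spread $L$.

The trials of [7] use the vectors $\boldsymbol\sigma-\bar\sigma\mathbf 1$, where $\bar\sigma$ is the mean sign. Each has spread 2 except with probability $2e^{-m/8}$. Gaussian and bootstrap weights have at most logarithmic spread with high probability. Such exceptional probabilities simply add to those below. Adaptivity is also covered: a method that makes $k$ calls, choosing each from $b\ge1$ bits of every earlier answer, has size at most $2^{kb}$.

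**The minimal weighted average** Define the *Minimal Weighted Average (MWA)* and, when it is positive, the *effective dimension* as

$$\mathsf M\doteq\min_{\|w\|_1=2}\mathbb E_{\boldsymbol x}[\mathsf N_{\boldsymbol x}(w)],\qquad\kappa\doteq\frac{m\mathsf M^2}{\mathsf W+\mathsf M} .$$

**Lemma 1.** *On every instance,*

$$\max\{\mathbb E[\mathsf{SD}],\mathsf R\}\le\mathsf M\le\frac{2m}{m-1}\mathbb E[\hat{\mathsf R}] .$$

The bound on $\mathbb E[\mathsf{SD}]$ is a variant of known comparisons for exchangeable weights [1, 13]. The effective dimension is large exactly when $\mathsf M$ dominates both $\sqrt{\mathsf W/m}$ and $1/m$. This is the regime where the complexity term determines the bound.

**Instance optimality** In that regime the MWA is the exact limit of Monte-Carlo methods, however they combine their trials.

**Theorem 1.** *For a method of size $n$, write $z\doteq\ln((n+3)/\delta)$.*

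*(a) Every valid Monte-Carlo method of size $n$ and spread $L$ satisfies, on every instance with $\mathsf M>0$,*

$$\Pr\Big(B\ge\big(1-CL\sqrt{z/\kappa}\big)\mathsf M\Big)\ge1-2\delta .$$

*(b) For $\varepsilon\in[1/m,1/8]$, there is a valid Monte-Carlo method of spread $1/\varepsilon$ and size $n\le C\varepsilon^{-3}\ln m$ such that, on every instance with $\kappa\ge z/\varepsilon^4$,*

$$\Pr\big(B\le(1+C\varepsilon)\mathsf M\big)\ge1-\delta .$$

Part (a) applies even to a valid method designed for the instance at hand. The method in (b) does not depend on the instance. Let $w(k,s)$ have its first $k$ entries equal to $(1+s)/k$ and the others equal to $-(1-s)/(m-k)$. Let $\mathcal L_\varepsilon$ contain the vectors $w(k,s)$ for which

- $k\le3m/4$ is a positive multiple of $\lceil\varepsilon m\rceil$; and
- $s=0$, or $|s|=(1-\varepsilon^2)^j\ge1/m$ for an integer $j\ge0$.

The method returns

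$$B=(1+3\varepsilon)\min_{w\in\mathcal L_\varepsilon}\mathsf N_{\boldsymbol x}(w)+\frac C\varepsilon\sqrt{\frac{\widehat{\mathsf W}z}m}+\frac{Cz}{\varepsilon^3m} .\tag{3}$$

The choice $s=0$ is empirical centralization. Thus (3) selects from the data both how to split the sample and how much to centralize.

**Unlimited calls** The *$k$-fold replication* of an instance has domain $\mathcal X^k$, distribution $\mathcal D^k$, and functions $(y_1,\dots,y_k)\mapsto f(y_j)$ for $f\in\mathcal F$ and $j\le k$.

**Theorem 2.** *Take any instance, with MWA $\mathsf M$ and effective dimension $\kappa$, and let $k\ge4m\big(m\ln(1+8m)+\ln(1/\delta)\big)$. On the $k$-fold replication, every valid black-box method satisfies*

$$\Pr(B\ge\mathsf M-1/m)\ge1-2\delta .$$

*If $\varepsilon\in[1/m,1/8]$ and $\kappa\ge\varepsilon^{-4}\ln k$, the MWA of the replication is at most $(1+C\varepsilon)\mathsf M$.*

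Both lower bounds enlarge the family without changing any answer. Indistinguishable families were used before to limit sample-based estimates for empirical minimizers [2]. The geometry behind Thm. 2 is that of cubes inside random polytopes [12].

## 3 Uniform convergence bounds with constant one

We first need a comparison theorem that loses no constant factor.

**Gaussian comparison** For a finite pseudo-metric space $(T,d)$, let

$$\gamma_1(T,d)\doteq\inf\max_{t\in T}\sum_{q\ge0}2^q\operatorname{diam}A_q(t) .$$

The infimum is over nested partitions $\mathcal A_q$ with $|\mathcal A_0|=1$ and $|\mathcal A_q|\le2^{2^q}$, and $A_q(t)$ is the cell containing $t$.

Call a bounded random vector $Y\in\mathbb R^T$ *$d$-Lipschitz* if $|Y(t)-Y(t')|\le d(t,t')$ almost surely for all $t,t'$. Let $S$ be a sum of independent, centered, $d$-Lipschitz vectors. Let $G$ be the centered Gaussian vector with the same covariance, and put $g\doteq\mathbb E\max_tG(t)$ and $\gamma\doteq\gamma_1(T,d)$. Bernstein's inequality, generic chaining, and the majorizing measure theorem [18, Ch. 2] give

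$$\mathbb E\max_tS(t)\lesssim g+\gamma .\tag{4}$$

**Theorem 3.** *For every $c\in\mathbb R^T$,*

$$\Big|\mathbb E\max_t\big(S(t)+c(t)\big)-\mathbb E\max_t\big(G(t)+c(t)\big)\Big|\le C\gamma^{2/3}(g+\gamma)^{1/3} .$$

Hence $\mathbb E\max S=(1+o(1))g$ as soon as the second term of (4) is negligible. The Gaussian and bootstrap approximations of [6, 8, 14] have errors that depend on the cardinality of the index set or of a net. Here the error depends only on the two quantities already present in (4).

**Bounds to the SD** For $A\subseteq\mathbb R^m$, let

$$\gamma(A)\doteq\inf_\nu\sup_{a\in A}\int_0^\infty\ln\frac1{\nu\{v:\|v-a\|_\infty\le r\}}\,dr,$$

where $\nu$ ranges over probability measures on $\mathbb R^m$. With $\mathcal F|_{\boldsymbol x}\doteq\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}$, define

$$\hat\Gamma\doteq\frac{1+\gamma(\mathcal F|_{\boldsymbol x})}m,\qquad\Gamma\doteq\mathbb E[\hat\Gamma] .$$

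Any choice of $\nu$ bounds $\hat\Gamma$ from above. Uniform measures give

$$\gamma(A)\le2\ln|A|\quad\text{and}\quad\gamma(A)\le2\dim\operatorname{span}A\qquad\text{for }A\subseteq[-1,1]^m .\tag{5}$$

So $\hat\Gamma$ is a fast-rate quantity. For example, it is $O(v\ln(em/v)/m)$ for a family of sets of VC dimension $1\le v\le m$.

**Theorem 4.** *On every instance,*

$$\big|\mathbb E[\mathsf{SD}]-\mathsf R\big|\le C\,\Gamma^{1/4}\mathsf R^{3/4} .$$

**Theorem 5.** *Let $z\doteq\ln(4/\delta)$ and $\Lambda\doteq\hat\Gamma+z/m$. On every instance, with probability at least $1-\delta$,*

$$\mathsf{SD}\le\hat{\mathsf R}+\sqrt{\frac{2\widehat{\mathsf W}z}m}+C\big(\Lambda^{1/4}\hat{\mathsf R}^{3/4}+\Lambda\big) .\tag{6}$$

No symmetry and no a-priori entropy bound is assumed. The leading term is still the average that [7] estimates, and a crude bound on $\hat\Gamma$ suffices for the remainder.

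**The price of Monte-Carlo access** We can now compare the two kinds of bounds on the same instance.

**Corollary 1.** *Fix $\delta<1/2$, and take a sequence of instances and sample sizes with $\Gamma+\sqrt{\mathsf W/m}=o(\mathsf R)$. Then:*

1. *the r.h.s. of (6), divided by $\mathbb E[\mathsf{SD}]$, tends to one in probability;*
2. *$\kappa\to\infty$, $\mathsf M=(2+o(1))\mathbb E[\mathsf{SD}]$, and $2\hat{\mathsf R}/\mathsf M\to1$ in probability;*
3. *every valid Monte-Carlo method with $L^2\ln(n+3)=o(\kappa)$ returns $B\ge(2-o(1))\mathbb E[\mathsf{SD}]$ with probability at least $1-2\delta$.*

On all these instances, the bound of [7] is first-order optimal among such Monte-Carlo methods, and (6) halves it.

## 4 Evaluation on examples

The examples are analytical. The table gives limiting ratios to $\mathbb E[\mathsf{SD}]$ for fixed $\delta<1/2$. A dash means that we make no claim.

| Instance | $2\hat{\mathsf R}$ | MWA | Best black-box bound | Bound (6) |
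|---|---|---|---|---|
| Independent experts | 2 | 2 | 2 | 1 |
| Small domain | 2 | 2 | 1 | 1 |
| Sparse signed sets | 4 | 2 | – | – |

**Independent experts** Take the coordinate functions under the uniform distribution on $\{-1,1\}^{kd}$. Here $k$ is the least integer allowed in Thm. 2, and $\ln m\ll\ln d\ll m$. Theorem 3 gives $\mathbb E[\mathsf{SD}]\sim\sqrt{2\ln d/m}$, both for these $kd$ experts and for $d$ of them, and Coro. 1 applies to both. The larger instance is a replication of the smaller one. By Thm. 2, no number of exact adaptive calls removes the factor two.

**Small domain** Take all $\pm1$-valued functions on $d$ equally likely points, with $1\ll d\ll m$. Then $\mathsf R\asymp\sqrt{d/m}$ and $\Gamma\lesssim d/m$. With unlimited calls, a method can compute $\hat{\mathsf R}$ and the span of $\mathcal F|_{\boldsymbol x}$, and then use (5) in (6). Some restriction on the calls is therefore necessary in Thm. 1(a).

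**Sparse signed sets** On a sufficiently large uniform domain, take the $\{-1,0,1\}$-valued functions that attain each nonzero value at most $k$ times, with $1\ll k\ll m$. Then $\mathbb E[\mathsf{SD}]\sim k/m$ and $\mathsf R\sim2k/m$. Lemma 1 and the vector $(2/m)\mathbf 1$ give $\mathsf M\sim2k/m$. So the MWA can be half of the leading term of (2).

## 5 Conclusions

The MWA is the exact first-order limit of Monte-Carlo bounds to the SD. One further statistic of the sample suffices to remove the symmetrization factor whenever that statistic is of lower order.

Our lower bounds concern methods that, like that of [7], are valid for all families. We have not optimized the universal constants, and we make no claim of numerical gains at small sample sizes. We leave open whether the errors in Thms. 3 and 4 can be reduced to $O(\gamma)$ and $O(\Gamma)$.

## Statement of broader impact

This work is theoretical. It indicates when more computation can tighten a statistical guarantee, and when a different kind of information is needed.

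## A Proofs

For an expression depending on $f$, we write $\|\cdot\|$ for the supremum of its absolute value over $\mathcal F$. We put $\mu(f)\doteq\mathbb E_{\mathcal D}[f]$. We use the standard symmetrization and contraction inequalities [4, Ch. 11].

### A.1 Monte-Carlo bounds

Averaging over permutations of the coordinates and applying Jensen's inequality gives

$$\mathbb E\Big\|\sum_i\sigma_iw_i\bar f(x_i)\Big\|\ge\|w\|_1\mathsf R .\tag{7}$$

*Proof of Lemma 1.* Let $\|w\|_1=2$, and let $\alpha$ be the sum of the positive entries of $w$. Form a sample $\boldsymbol y$ by permuting $\boldsymbol x$ at random and redrawing the points at which $w_i\le0$. Then $\boldsymbol y\sim\mathcal D^m$, and

$$\mathbb E\Big[\sum_iw_if(y_i)\,\Big|\,\boldsymbol x\Big]=\alpha\hat{\mathbb E}_{\boldsymbol x}[f]-(2-\alpha)\mu(f) .$$

The same construction for $-w$ gives $(2-\alpha)\hat{\mathbb E}_{\boldsymbol x}[f]-\alpha\mu(f)$. Each expression has expected norm at most $\mathbb E[\mathsf N_{\boldsymbol x}(w)]$, and their average is $\hat{\mathbb E}_{\boldsymbol x}[f]-\mu(f)$. Hence $\mathbb E[\mathsf{SD}]\le\mathsf M$.

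For an independent sample $\boldsymbol x'$, symmetry, Jensen's inequality, and (7) give

$$2\mathbb E[\mathsf N_{\boldsymbol x}(w)]\ge\mathbb E\Big\|\sum_i\sigma_iw_i\big(f(x_i)-f(x_i')\big)\Big\|\ge2\mathsf R .$$

Finally, $m\hat{\mathsf R}=\mathbb E_{\boldsymbol\sigma}[\mathsf N_{\boldsymbol x}(\boldsymbol\sigma-\bar\sigma\mathbf 1)]$ and $\mathbb E\|\boldsymbol\sigma-\bar\sigma\mathbf 1\|_1=m-1$. So $m\mathbb E[\hat{\mathsf R}]\ge(m-1)\mathsf M/2$. ∎

For $z\ge1$, put

$$\Delta(z)\doteq\sqrt{(\mathsf W+\mathsf M)z/m}+z/m .$$

When $\mathsf M>0$ we have $\kappa\le m\mathsf M$, so $\Delta(z)\le\mathsf M(\sqrt{z/\kappa}+z/\kappa)$.

**Lemma 2.** *Let $w$ have spread $L$ and $\|w\|_1=2$. Each of the following holds with probability at least $1-e^{-z}$:*

$$|\mathsf N_{\boldsymbol x}(w)-\mathbb E[\mathsf N_{\boldsymbol x}(w)]|\lesssim L\Delta(z),\qquad\mathsf{SD}-\mathbb E[\mathsf{SD}]\lesssim\Delta(z),$$

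$$\widehat{\mathsf W}\lesssim\mathsf W+\mathsf M+z/m,\qquad\sqrt{\mathsf W}-\sqrt{\widehat{\mathsf W}}\lesssim\sqrt{z/m} .$$

*Proof.* Consider $Z=\sup_t\sum_i\xi_i(t)$, where the $\xi_i$ are independent and bounded by $U$, and let $V=\mathbb E\sup_t\sum_i\xi_i(t)^2$. Talagrand's inequality [16, Thm. 1.4] gives $|Z-\mathbb EZ|\lesssim\sqrt{Vz}+Uz$ with probability at least $1-e^{-z}$. Bounded deterministic offsets may be added inside the supremum: split them among many constant summands, whose contributions to $U$ and $V$ vanish in the limit.

Symmetrization, contraction, and Lemma 1 give

$$\mathbb E\sup_f\hat{\mathbb E}_{\boldsymbol x}[\bar f^2]\le\mathsf W+C\mathsf R\lesssim\mathsf W+\mathsf M .\tag{8}$$

Apply the inequality with summands $\pm w_i\bar f(x_i)$ and offsets $\pm\mu(f)\sum_iw_i$, then with summands $\pm\bar f(x_i)/m$, and then with $\bar f(x_i)^2/m$. This proves the first three claims. The last follows from [7, Thm. 2]. ∎

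**Lemma 3.** *The list $\mathcal L_\varepsilon$ has $O(\varepsilon^{-3}\ln m)$ vectors, each of spread $1/\varepsilon$ and $\ell_1$ norm 2. One of them satisfies $\mathbb E[\mathsf N_{\boldsymbol x}(w)]\le(1+C\varepsilon)\mathsf M+4/m$.*

*Proof.* Only the last claim needs an argument. Take a minimizer $w$. After a change of sign, it has $k\le m/2$ positive entries. Averaging separately the positive entries and the other entries cannot increase the expectation. So we may take $w=w(k,s)$, with $s=-1$ if $k=0$.

Let $k'$ be the least positive multiple of $\lceil\varepsilon m\rceil$ with $k'\ge k$. Then $k'\le3m/4$ and $\lambda\doteq(m-k)/(m-k')\le1+8\varepsilon$. Write $\hat{\mathbb E}_j$ and $\hat{\mathbb E}'_j$ for the means of the first $j$ points of two independent samples, and set

$$v\doteq(1+s)\hat{\mathbb E}_{k'}-(1-s)\mu,\qquad Z_j\doteq(1-s)(\hat{\mathbb E}'_j-\mu) .$$

By Jensen's inequality, $\mathbb E\|v\|\le\mathbb E\|v-Z_{m-k}\|\le\mathsf M$. Since $Z_{m-k'}$ is a conditional expectation of $\lambda Z_{m-k}$,

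$$\mathbb E[\mathsf N_{\boldsymbol x}(w(k',s))]\le\mathbb E\|\lambda(v-Z_{m-k})-(\lambda-1)v\|\le(1+16\varepsilon)\mathsf M .$$

In particular, $2|s|\|\mu\|\le3\mathsf M$.

Round $s$ toward zero to an allowed value $s'$. This costs at most $|s-s'|\,\mathbb E\|\hat{\mathbb E}_{k'}+\hat{\mathbb E}'_{m-k'}\|$. If $s'=0$, then $|s|\le2/m$ and the cost is at most $4/m$. Otherwise $|s-s'|\le\varepsilon^2|s|$. As $\mathbb E\|\hat{\mathbb E}_j-\mu\|\le(m/j)\mathbb E[\mathsf{SD}]$ for $j\le m$, the cost is then at most $\varepsilon^2(3\mathsf M+2\mathsf M/\varepsilon)$. ∎

Let $w^\circ\doteq w(\lfloor m/2\rfloor,0)$, which has spread $3/2$.

**Lemma 4.** *Run a valid black-box method on any instance, and let $h\in(0,1]$. Let $\mathcal E$ be the event that $\mathsf N_{\boldsymbol x}(w)>h\|w\|_1$ for $w^\circ$ and for every nonzero submitted vector. Then $\Pr(\mathcal E\text{ and }B<2h)\le\delta$.*

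*Proof.* Attach to each sample point an independent label, uniform on $\{1,\dots,K\}$. Let $\mathcal H$ contain all functions of the label with values in $\{-h,h\}$. One of them equals $h$ exactly on the observed labels. So the SD of $\mathcal F\cup\mathcal H$ is always at least $2h(1-m/K)$.

Every function in $\mathcal H$ has weighted sum at most $h\|w\|_1$ in absolute value. With $k=\lfloor m/2\rfloor$, its empirical variance is at most $4h^2k(m-k)/m^2$. On $\mathcal E$ this is less than $\widehat{\mathsf W}$, because the Cauchy–Schwarz inequality gives

$$4h^2<\mathsf N_{\boldsymbol x}(w^\circ)^2\le\frac{m^2\widehat{\mathsf W}}{k(m-k)} .$$

Thus, on $\mathcal E$, the method receives the same input and the same answers for $\mathcal F$ and for $\mathcal F\cup\mathcal H$. Validity on the latter gives $\Pr(\mathcal E\text{ and }B<2h(1-m/K))\le\delta$. Let $K\to\infty$. ∎

*Proof of Thm. 1.* (a) Put $2h\doteq(1-CL\sqrt{z/\kappa})\mathsf M\le2$. We may assume that $h>0$, and hence that $z\le\kappa$. Condition on the list. By Lemma 2 and the definition of $\mathsf M$, a nonzero listed vector, or $w^\circ$, violates $\mathsf N_{\boldsymbol x}(w)>h\|w\|_1$ with probability at most $e^{-z}$, if $C$ is large enough. So $\Pr(\mathcal E)\ge1-\delta$, and Lemma 4 applies.

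(b) With probability at least $1-\delta$, all the inequalities of Lemma 2 hold, the first one for every $w\in\mathcal L_\varepsilon$. Put $\rho\doteq\varepsilon^{-1}\sqrt{\widehat{\mathsf W}z/m}+z/(\varepsilon^3m)$. On this event, the AM–GM inequality bounds each error $C\Delta(z)/\varepsilon$ by $\varepsilon\mathsf M+C'\rho$. Hence

$$(1-\varepsilon)\mathsf M\le\min_{w\in\mathcal L_\varepsilon}\mathsf N_{\boldsymbol x}(w)+C'\rho,\qquad\mathsf{SD}\le(1+\varepsilon)\mathsf M+C'\rho .$$

Since $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$, the method (3) is valid. If $\kappa\ge z/\varepsilon^4$, then on the same event $\rho$, $\Delta(z)/\varepsilon$, and $1/m$ are all $O(\varepsilon\mathsf M)$. Lemma 3 now gives $B\le(1+C\varepsilon)\mathsf M$. ∎

*Proof of Thm. 2.* We may assume that $\mathsf M>1/m$. For $\|w\|_1=2$, the variable $\mathsf N_{\boldsymbol x}(w)$ lies in $[0,2]$ and has mean at least $\mathsf M$. It therefore exceeds $\mathsf M-1/(2m)$ with probability at least $1/(4m)$.

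On the replication, the answer to $w$ is the maximum of $k$ independent copies of this variable, and it is 1-Lipschitz in $w$ for the $\ell_1$ norm. The sphere $\|w\|_1=2$ has a $1/(2m)$-net of at most $(1+8m)^m$ points. So, except with probability $(1+8m)^me^{-k/(4m)}\le\delta$, all answers on this sphere exceed $\mathsf M-1/m$. Apply Lemma 4 with $2h=\mathsf M-1/m$.

For the last claim, take $w$ from Lemma 3. Integrating the tail bound of Lemma 2 shows that the expected maximum of $k$ copies exceeds $\mathbb E[\mathsf N_{\boldsymbol x}(w)]$ by at most $C\Delta(\ln k)/\varepsilon\lesssim\varepsilon\mathsf M$. ∎

### A.2 Gaussian comparison

We smooth the maximum at every scale with exponential perturbations, using the stability argument of [10]. We then control its Hessian by chaining squares in the supremum norm, in the spirit of [9].

The case $\gamma=0$ is trivial. Otherwise, merge points at distance zero, keeping the largest offset, and rescale so that $\operatorname{diam}T=1$. Then $\gamma\ge1$.

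**Partitions** Take partitions $\mathcal A_q$ that attain $\gamma$ within a factor two. For $j\ge0$, let $q_j(t)$ be the least $q$ with $\operatorname{diam}A_q(t)\le2^{-j}$, and let $P_j(t)\doteq A_{q_j(t)}(t)$. These cells form nested partitions $\mathcal P_j$, with $\mathcal P_0=\{T\}$. Fix $J$ such that $\mathcal P_J$ consists of singletons.

Put $H_j(t)\doteq2^{q_j(t)+1}+j$. This number is constant on each cell of $\mathcal P_j$, and

$$\sum_{j\ge1}\sum_{P\in\mathcal P_j}e^{-H_j(P)}\le1,\qquad\max_t\sum_{j\ge1}2^{-j}H_j(t)\lesssim\gamma .\tag{9}$$

The first bound uses $|\mathcal A_q|\le2^{2^q}$. The second holds because the values $2^{-j}$ with $q_j(t)=q\ge1$ sum to at most $2\operatorname{diam}A_{q-1}(t)$.

**Smoothing** Fix $\eta\in(0,1]$. Let $E_{j,P}$ be independent standard exponential variables. Let $\zeta_t$ be further independent, nondegenerate, centered Gaussian variables with $\mathbb E\max_t|\zeta_t|\le1$. Define

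$$\Phi(y)\doteq\mathbb E\max_t\Big(y(t)+c(t)+\zeta_t+\frac1\eta\sum_{j=1}^J2^{-j}E_{j,P_j(t)}\Big) .$$

By (9), $\max_{j,P}(E_{j,P}-H_j(P))$ exceeds $r\ge0$ with probability at most $e^{-r}$. Hence

$$\big|\Phi(y)-\max_t(y(t)+c(t))\big|\lesssim\gamma/\eta .\tag{10}$$

The Gaussian noise makes $\Phi$ smooth, with bounded derivatives. The derivative $p_t\doteq\partial_t\Phi$ is the probability that $t$ is the maximizer. For an unordered pair $e=\{t,t'\}$ of distinct points, put $\pi_e\doteq-\partial_t\partial_{t'}\Phi\ge0$. Since $\sum_tp_t=1$,

$$\Phi''(y)[v,v]=\sum_{e=\{t,t'\}}\pi_e(y)\big(v(t)-v(t')\big)^2 .\tag{11}$$

Adding $r>0$ to $y$ on a cell $P\in\mathcal P_j$ amounts to shifting $E_{j,P}$ by $\eta2^jr$. This multiplies its density by at most $e^{\eta2^jr}$, so $p_t(y+r\mathbf 1_P)\le e^{\eta2^jr}p_t(y)$. Differentiate at $r=0$ with $P=P_j(t)$. As the rows of the Hessian sum to zero, we obtain

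$$\sum_{t'\notin P_j(t)}\pi_{\{t,t'\}}(y)\le\eta2^jp_t(y) .\tag{12}$$

**Lemma 5.** *Let $(\alpha_i,\tau_i,V_i)$ be independent triples, with $|\alpha_i|\le\tau_i\le1$ and $V_i$ $d$-Lipschitz. Suppose that $\mathbb E[\alpha_i(V_i(t)-V_i(t'))^2]=0$ for all $i,t,t'$. Let $y$ be any random vector, possibly depending on the triples, and put $a\doteq\mathbb E\sum_i\tau_i\Phi''(y)[V_i,V_i]$. Then*

$$\Big|\mathbb E\sum_i\alpha_i\Phi''(y)[V_i,V_i]\Big|\lesssim\sqrt{\eta\gamma(a+\gamma)} .$$

*Proof.* For $e=\{t,t'\}$, put

$$u_i\doteq|V_i(t)-V_i(t')|,\qquad Q_e\doteq\sum_i\alpha_iu_i^2,\qquad A_e\doteq\sum_i\tau_iu_i^2 .$$

We first show, without the mean-zero assumption, that for every $\theta>0$,

$$\mathbb E\sum_e\pi_e(y)|Q_e-\mathbb EQ_e|\le\theta\,\mathbb E\sum_e\pi_e(y)(A_e+\mathbb EA_e)+\frac{C\eta\gamma}\theta .\tag{13}$$

Let $j_e$ be the first level that separates $t$ from $t'$, and let

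$$u_{i,j}\doteq\min\{|V_i(b)-V_i(b')|:b\in P_j(t),\ b'\in P_j(t')\} .$$

This quantity is nondecreasing in $j$, vanishes for $j<j_e$, and equals $u_i$ at $j=J$. Also $u_i-u_{i,j}\le2^{1-j}$. Therefore the variables $\xi_{i,j}\doteq\alpha_i(u_{i,j}^2-u_{i,j-1}^2)$ satisfy

$$Q_e=\sum_{j=j_e}^J\sum_i\xi_{i,j},\qquad\sum_i\xi_{i,j}^2\le64\cdot4^{-j}A_e .\tag{14}$$

For independent bounded variables $\xi_i$ and any real $\lambda$ (compare [3]),

$$\mathbb E\exp\Big(\lambda\sum_i(\xi_i-\mathbb E\xi_i)-\lambda^2\sum_i(\xi_i^2+\mathbb E\xi_i^2)\Big)\le1 .\tag{15}$$

Indeed, for an independent copy $\xi_i'$, the symmetric variable $D=\xi_i-\xi_i'$ satisfies $\mathbb Ee^{\lambda D-\lambda^2D^2/2}\le1$. Now use $D^2/2\le\xi_i^2+\xi_i'^2$ and Jensen's inequality in $\xi_i'$.

Apply (15) to the variables $\pm\xi_{i,j}$, for $j\ge j_e$, with

$$\lambda=\theta\,4^j2^{-(j-j_e)/2}/256 .$$

Both $\xi_{i,j}$ and $\lambda$ depend on $e$ only through its two cells in $\mathcal P_j$. Take a union bound over signs, levels, and pairs of cells, using (9). It gives a variable $X\ge0$, with $\Pr(X>r)\le2e^{-r}$, such that every exponent in (15) is at most $H_j(t)+H_j(t')+X$. Divide by $\lambda$, use (14), and sum over $j$. Simultaneously for all $e$,

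$$|Q_e-\mathbb EQ_e|\le\theta(A_e+\mathbb EA_e)+\frac{256}\theta\sum_{j=j_e}^J2^{-j_e/2-3j/2}\big(H_j(t)+H_j(t')+X\big) .$$

Multiply by $\pi_e(y)$ and sum over $e$. By (12), the pairs that contain $t$ and have $j_e=k$ carry total weight at most $\eta2^kp_t(y)$. So, for every $y$, the last term contributes at most

$$\frac{256\eta}\theta\sum_tp_t(y)\sum_{j=1}^J2^{-3j/2}\big(H_j(t)+X\big)\sum_{k=1}^j2^{k/2}\lesssim\frac{\eta(\gamma+X)}\theta .$$

Taking expectations proves (13).

By (11), $a=\mathbb E\sum_e\pi_e(y)A_e$. Applying (13) with $\tau_i$ in place of $\alpha_i$ and $\theta=1/2$ gives

$$\mathbb E\sum_e\pi_e(y)\,\mathbb EA_e\le3a+C\eta\gamma .$$

For the original $\alpha_i$ we have $\mathbb EQ_e=0$. So (11) and (13) bound the quantity in the lemma by $C\theta(a+\gamma)+C\eta\gamma/\theta$. It remains to optimize $\theta$. ∎

*Proof of Thm. 3.* Write $S=\sum_iY_i$ and $\rho\doteq g+\gamma$. We first compare $S$ with $S'=\sum_iY_i'$, where the $Y_i'$ are independent, centered, and $d$-Lipschitz, and $Y_i'$ has the covariance of $Y_i$.

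**Interpolation** Let $\chi_i$ be fair bits. Let $V_i$ be a fresh copy of $Y_i$ if $\chi_i=1$, and of $Y_i'$ otherwise. Let $\omega_i$ be uniform on $[-\sqrt3,\sqrt3]$, and let $b_i$ be Bernoulli with mean $s$. All these draws are independent. Define

$$S_s\doteq\sum_i\big(b_i\omega_iV_i+(1-b_i)Y_i\big),\qquad\varphi(s)\doteq\mathbb E\Phi(S_s) .$$

Then $S_0=S$, and the law of $S_1$ does not change if $S$ and $S'$ exchange roles.

Let $S_s^{(i)}$ omit the $i$th summand, and put $\psi_i(r)\doteq\Phi(S_s^{(i)}+rV_i)$. We have

$$\varphi'(s)=\sum_i\mathbb E\big[\psi_i(\omega_i)-2\chi_i\psi_i(1)\big] .$$

Expand at zero with the integral remainder. The constant terms cancel in expectation, and the linear terms have mean zero. The $i$th term becomes

$$\mathbb E\Big[\int_{-\sqrt3}^{\sqrt3}\frac{(\sqrt3-|r|)^2}{4\sqrt3}\psi_i''(r)\,dr-2\chi_i\int_0^1(1-r)\psi_i''(r)\,dr\Big]=\mathbb E[k_i\psi_i''(\omega_i)],$$

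where

$$k_i\doteq\tfrac12(\sqrt3-|\omega_i|)^2-4\sqrt3\,\chi_i(1-\omega_i)\mathbf 1\{0\le\omega_i\le1\} .$$

When $b_i=1$, we have $S_s=S_s^{(i)}+\omega_iV_i$. Therefore

$$s\varphi'(s)=\mathbb E\sum_ib_ik_i\,\Phi''(S_s)[V_i,V_i] .$$

We apply Lemma 5 with $y=S_s$, $\alpha_i=b_ik_i/11$, and $\tau_i=b_i(1-\omega_i^2/3)$. These satisfy $|\alpha_i|\le\tau_i\le1$. The mean-zero condition holds because $\mathbb E[k_i\mid\chi_i,V_i]=\frac12-\chi_i$, while the second moments of $V_i$ do not depend on $\chi_i$.

Integration by parts gives $\mathbb E[(3-\omega_i^2)\psi_i''(\omega_i)]=2\mathbb E[\omega_i\psi_i'(\omega_i)]$. Since $\nabla\Phi$ is a probability vector, (4) yields

$$a=\tfrac23\mathbb E\Big\langle\nabla\Phi(S_s),\sum_ib_i\omega_iV_i\Big\rangle\le\tfrac23\mathbb E\max_t\sum_ib_i\omega_iV_i(t)\lesssim\sqrt s\,g+\gamma .$$

For $s\ge s_0\doteq(\gamma/\rho)^2$, Lemma 5 thus gives $|\varphi'(s)|\lesssim s^{-3/4}\sqrt{\eta\gamma\rho}$. For the initial segment, use $\Phi(y+v)-\Phi(y)\le\max_tv(t)$ and apply (4) to $\pm(S_{s_0}-S_0)$. This gives $|\varphi(s_0)-\varphi(0)|\lesssim\sqrt{s_0}\,g+\gamma\lesssim\gamma$.

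Integrate over $s$, repeat the argument for $S'$, and use (10). With $\eta=(\gamma/\rho)^{1/3}$,

$$\big|\mathbb E\max(S+c)-\mathbb E\max(S'+c)\big|\lesssim\gamma/\eta+\sqrt{\eta\gamma\rho}\lesssim\gamma^{2/3}\rho^{1/3} .\tag{16}$$

By homogeneity, (16) holds without the normalization of the diameter.

**Passage to the Gaussian** Let $S^{[k]}$ be $2^{-k/2}$ times the sum of $2^k$ independent copies of $S$. It is a sum of independent $2^{-k/2}d$-Lipschitz vectors. Replacing each of them by the sum of two independent copies divided by $\sqrt2$ preserves its covariance and produces $S^{[k+1]}$.

Apply (16) with the metric $2^{(1-k)/2}d$. The expected maxima for $S^{[k]}$ and $S^{[k+1]}$ differ by at most $C2^{-k/3}\gamma^{2/3}\rho^{1/3}$, and these errors sum to $O(\gamma^{2/3}\rho^{1/3})$. By the central limit theorem in $\mathbb R^T$ and the boundedness of second moments, $\mathbb E\max(S^{[k]}+c)\to\mathbb E\max(G+c)$. ∎

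### A.3 Bounds to the SD

The functional $\gamma(A)$ does not increase under taking subsets or deleting coordinates. Product measures show that it is subadditive under concatenation of coordinates. For finite $A$ we have $\gamma_1(A,\ell_\infty)\lesssim\gamma(A)$, by the equivalence of majorizing measures and partitions [17]. Moving $\nu$ to nearest points of $A$ costs only a factor two.

For the second bound in (5), take $\nu$ uniform on $[-1,1]^m\cap\operatorname{span}A$. By convexity, a ball of radius $r\le2$ centered in this set has measure at least $(r/2)^{\dim\operatorname{span}A}$.

**Lemma 6.** *If $\|w\|_\infty\le L/m$ and $s\in\mathbb R$, then*

$$\bigg|\mathbb E\Big\|\sum_iw_i\bar f(x_i)+s\mu\Big\|-\mathbb E\Big\|\sum_i\sigma_iw_i\bar f(x_i)+s\mu\Big\|\bigg|\lesssim L\,\Gamma^{1/4}\mathsf R^{3/4} .$$

*Proof.* By scaling, take $L=1$. Both expectations are within $2\mathsf R$ of $\|s\mu\|$, so we may assume that $\Gamma<\mathsf R$. By monotone convergence it suffices to treat finite subfamilies, keeping $\Gamma$ and $\mathsf R$ as upper bounds.

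Let $K\doteq\lceil\sqrt{\mathsf R/\Gamma}\rceil$. Draw an i.i.d. array $Z=(Z_{il})_{i\le m,\,l\le K}$ from $\mathcal D$. Choose $x_i$ uniformly from row $i$, independently across rows, and let $U_i(f)\doteq K^{-1}\sum_l\bar f(Z_{il})$. Unconditionally, $\boldsymbol x\sim\mathcal D^m$.

Condition on $Z$. Equip $T=\mathcal F\times\{-1,1\}$ with $2/m$ times the supremum distance between the arrays $(\pm\bar f(Z_{il}))_{i,l}$. Subadditivity over columns gives

$$\gamma_Z\doteq\gamma_1(T,d)\lesssim\sum_{l=1}^K\hat\Gamma(Z_{\cdot l}),\qquad\text{so}\qquad\mathbb E\gamma_Z\lesssim K\Gamma\lesssim\sqrt{\Gamma\mathsf R} .$$

Here the shift by $\mu(f)$ and the sign add only $O(1/m)$. To see this, convolve the product measure with a uniform constant shift in $[-1,1]$, and then symmetrize it.

Let $r_Z\doteq\mathbb E[\|\sum_i\sigma_iw_i\bar f(x_i)\|\mid Z]$. By contraction, $\mathbb Er_Z\le\mathsf R$. The Gaussian counterpart of this sum has expected norm

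$$g_Z\doteq K^{-1/2}\,\mathbb E\Big[\Big\|\sum_{i,l}g_{il}w_i\bar f(Z_{il})\Big\|\,\Big|\,Z\Big],$$

where the $g_{il}$ are independent standard Gaussian variables. Theorem 3 and Young's inequality give $g_Z\lesssim r_Z+\gamma_Z$. Hence $\mathbb Eg_Z\lesssim\mathsf R$.

Given $Z$, the vectors $Y_i\doteq w_i(\bar f(x_i)-U_i(f))$, extended to $T$ by the sign, are independent, centered, and $d$-Lipschitz. The sums $\sum_iY_i$ and $\sum_i\sigma_iY_i$ have the same covariance. It is dominated by the covariance that defines $g_Z$, so their Gaussian counterpart has expected maximum at most $g_Z$.

Apply Thm. 3 to both sums, with offsets $\pm s\mu(f)$, and average over $Z$. By Hölder's inequality, the two expected maxima differ by at most

$$C(\mathbb E\gamma_Z)^{2/3}(\mathbb Eg_Z+\mathbb E\gamma_Z)^{1/3}\lesssim\Gamma^{1/3}\mathsf R^{2/3}\le\Gamma^{1/4}\mathsf R^{3/4} .$$

It remains to restore the terms $\sum_iw_iU_i$ and $\sum_i\sigma_iw_iU_i$. Symmetrize over all $mK$ points, and bound the Rademacher average by the Gaussian one. Each term then has expected norm at most $C\,\mathbb Eg_Z/\sqrt K\lesssim\Gamma^{1/4}\mathsf R^{3/4}$. ∎

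*Proof of Thm. 4.* Apply Lemma 6 with $w_i=1/m$ and $s=0$. ∎

*Proof of Thm. 5.* We use four events, each of probability at least $1-e^{-z}$.

First, Bousquet's inequality [5] and (1) give

$$\mathsf{SD}\le\mathbb E[\mathsf{SD}]+\sqrt{2\mathsf Wz/m}+C\big(\sqrt{\mathsf Rz/m}+z/m\big) .\tag{17}$$

Second, $\sqrt{\mathsf W}\le\sqrt{\widehat{\mathsf W}}+C\sqrt{z/m}$, by Lemma 2.

Third, let $\tilde{\mathsf R}\doteq\mathbb E_{\boldsymbol\sigma}\|m^{-1}\sum_i\sigma_i\bar f(x_i)\|$. The lower tail bound for self-bounding functions [4, Chs. 3 and 6] gives $\mathsf R\le\tilde{\mathsf R}+C\sqrt{\mathsf Rz/m}$. For every sample,

$$|\tilde{\mathsf R}-\hat{\mathsf R}|\le\mathsf{SD}\cdot\mathbb E|\bar\sigma|\le\mathsf{SD}/\sqrt m .\tag{18}$$

Under (17), the r.h.s. of (18) is $O(\sqrt{\mathsf Rz/m}+z/m)$, because $\mathsf R\le2$ and $\mathsf W\le1$. Solving for $\mathsf R$ gives

$$\mathsf R\le\hat{\mathsf R}+C\big(\sqrt{\hat{\mathsf R}z/m}+z/m\big) .\tag{19}$$

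Fourth, we show that $\Gamma\lesssim\Lambda$. Let $A\doteq\{\boldsymbol y:\gamma(\mathcal F|_{\boldsymbol y})\le r\}$ have positive probability. Let $D(\boldsymbol x)$ be the minimum, over $\boldsymbol y,\boldsymbol y'\in A$, of the number of indices with $x_i\notin\{y_i,y_i'\}$. Talagrand's inequality for control by two points [15, Thm. 3.1.1] states that $\mathbb E[2^D]\le\Pr(A)^{-2}$. Subadditivity and (5) give $\gamma(\mathcal F|_{\boldsymbol x})\le2r+2D(\boldsymbol x)$. Hence

$$\mathbb E[\gamma(\mathcal F|_{\boldsymbol x})]\le2r+4\log_2\frac1{\Pr(A)} .$$

Take the least $r$ with $\Pr(A)\ge e^{-z}$. Then $\gamma(\mathcal F|_{\boldsymbol x})\ge r$ with probability at least $1-e^{-z}$, and on this event $\Gamma\lesssim\Lambda$.

On the intersection of the four events, substitute Thm. 4, the variance bound, and (19) into (17). Since $\sqrt{\hat{\mathsf R}\Lambda}\le\Lambda^{1/4}\hat{\mathsf R}^{3/4}+\Lambda$, we obtain (6). ∎

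*Proof of Coro. 1.* Since $\Gamma\ge1/m$, we have $m\mathsf R\to\infty$, and in particular $m\to\infty$. Theorem 4 gives $\mathbb E[\mathsf{SD}]\sim\mathsf R$.

By (18) and (1), $\mathbb E[\hat{\mathsf R}]\le(1+2/\sqrt m)\mathsf R$. Together with (19), which holds at every fixed confidence level, this gives $\hat{\mathsf R}/\mathsf R\to1$ in probability. By Markov's inequality and (8), the other terms of (6) are $o(\mathsf R)$ in probability. This proves the first claim.

Lemma 1 now gives $\mathsf M\le(2+o(1))\mathsf R$. For the reverse inequality, fix $\varepsilon$, take $w$ from Lemma 3, and apply Lemma 6 with $s=\sum_iw_i$. Adding $s\mu$ to a symmetric random vector cannot reduce its expected norm. So (7) gives

$$(1+C\varepsilon)\mathsf M+4/m\ge2\mathsf R-C\varepsilon^{-1}\Gamma^{1/4}\mathsf R^{3/4} .$$

Pass to the limit along the sequence, and then let $\varepsilon\to0$. This shows that $\mathsf M\sim2\mathsf R$. The hypothesis then gives $\kappa\to\infty$, which completes the second claim. The third follows from Thm. 1(a). ∎
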